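# Social Balance in the Appraisal–Opinion Interplay Model Can Take a Tower of Exponentials of Linear Height

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Liu, Cui, Mei, Dörfler and Buss, agents appraise one another by the similarity of their opinions and revise their opinions according to these appraisals. The network reaches social balance in finite time exactly when the appraisals do not vanish. We show that this time has no elementary bound, even for yes/no initial opinions. For every $K\ge2$ we construct $n=256(K+1)$ agents with opinions $\pm1$ on fewer than $4n$ issues whose network reaches balance, but only after more steps than a tower of twos of height $K$. For that many steps, the appraisals between two camps obey a bound that decays doubly exponentially. Later they recover, and every appraisal converges to a limit above $1/2$. A perturbation of the initial opinions smaller than the reciprocal of the tower can prevent balance forever. For the same numbers of agents and issues, the non-vanishing condition is not equivalent to any finite Boolean combination of polynomial inequalities in the initial opinions. These are worst-case results, and the examples rely on exact ties.

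**Keywords:** structural balance, appraisal dynamics, opinion dynamics, convergence time, lower bounds

## I. INTRODUCTION

*a) Motivation and problem description.* Two camps may regard each other with growing indifference for a long time. How long must one watch them before concluding that they will never become friends or enemies?

We study this question in the interplay model of Liu et al. [1]. Their main theorem states that the appraisal network becomes socially balanced after some time $t_0$ if and only if the appraisals satisfy a *non-vanishing condition*. This condition concerns the whole trajectory, and they support it by simulations of 1000 steps. Two improvements suggest themselves. One is to bound $t_0$ in terms of the size of the initial data. The other is to replace the non-vanishing condition by explicit inequalities on the initial opinions. We prove strong limits on both.

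A time bound must restrict the precision of the data, because real initial conditions can lie arbitrarily close to a trajectory that never balances. We use the coarsest data possible: each agent is initially for or against each issue, with strength one.

*b) Literature review.* The model of [1] couples Heider's notion of balance [2] with Altafini's signed opinion dynamics [3]. It inherits the non-vanishing condition from the appraisal models of Mei et al. [4]. De Pasquale and Valcher [5] study a variant that retains only the signs of the appraisals, and Disarò and Valcher [6] study a Friedkin–Johnsen version. Wang, Luo and Gao [7] analyze a different coevolution of opinions and ties. For the model of [1], balance takes one step when there is a single issue. We know of no earlier worst-case analysis of the time to balance for several issues.

Convergence times are better understood in neighboring models. The Hegselmann–Krause system stops in polynomial time [8]. Antal, Krapivsky and Redner [9] estimate a time exponential in $n^2$ for one regime of their random triad dynamics. The closest precedent is Chazelle's theorem [10] that a flocking network of $n$ birds can need a number of steps equal to a tower of twos of height $\Theta(\log n)$ to settle, and that this height is optimal. We borrow his idea of arranging exact cancellations so that each event leaves only a minute residue to trigger the next. His events are collisions of flocks in a piecewise linear system. The present system is continuous and nonlinear, with no interaction radius, so it needs a different mechanism. The resulting tower has linear height.

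*c) Contributions.* For $K\ge2$, $n=256(K+1)$ agents and $m=1008K+84$ issues, Theorem 1 gives an explicit $\pm1$ opinion matrix whose time to balance is finite and exceeds a tower of twos of height $K$. Hence no tower of fixed height in $n+m$ bounds the time $t_0$ of [1] on such data. Theorem 2 shows that this matrix lies within the reciprocal of a tower from an initial condition that never balances. It also shows that, in these dimensions, the initial conditions with non-vanishing appraisals do not form a semialgebraic set.

The construction is a relay of weak issues, whose strengths are roughly cubed at every step. Each stage contains a *signal* and a stronger *mask*. Since $|a+b|+|a-b|=2a$ for $|b|\le a$, a masked signal has exactly no effect on the normalization of the influence weights. Signal and mask fade at identical rates until the preceding stage breaks the tie. If that happens at time $T$, the disturbance is at most $3^{-3^T}$. It grows only by a factor of about three per step, so the stage needs at least $3^T$ further steps to fire. The last stage makes the camps merge.

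*d) Organization.* Section II fixes the notation and recalls the model. Section III contains the construction and all proofs. Section IV evaluates the bounds for small $K$ and compares them with the test used in [1]. Section V concludes.

## II. NOTATIONS, DEFINITIONS, AND MODEL SET-UP

*Notations:* Table I lists the recurring symbols. Logarithms are natural. A superscript $+$ denotes the value one step later. The entry $X_{ij}$ of an appraisal matrix is agent $i$'s appraisal of agent $j$, and $G(X)$ is the associated signed network.

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $y_i$ | row $i$ of $Y$, written as a column vector |
| $\mathcal S$ | the real $n\times m$ matrices with no zero row |
| $\lvert Y\rvert$, $\lvert Y\rvert_{\max}$ | entrywise absolute value, and its largest entry |
| $\mathbf 1$ | the all-ones vector |
| $(z)_+$ | $\max\{z,0\}$ |
| $2\uparrow\uparrow K$ | $2\uparrow\uparrow1=2$ and $2\uparrow\uparrow(K+1)=2^{2\uparrow\uparrow K}$ |

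**Definition 1 (Social balance [1], [2]).** The network $G(X)$ is *balanced* if $X_{ii}>0$ and $X_{ij}X_{jk}X_{ki}>0$ for all $i,j,k$.

### A. Model Description

**Definition 2 (The interplay model [1]).** Let $Y(t)\in\mathcal S$ hold the opinions of $n$ agents on $m$ issues. Appraisals, influences and opinions are updated by

$$
\begin{aligned}
X(t+1)&=\operatorname{diag}(|Y(t)|\mathbf 1)^{-1}Y(t)Y(t)^\top,\\
W(t+1)&=\operatorname{diag}(|X(t+1)|\mathbf 1)^{-1}X(t+1),\\
Y(t+1)&=W(t+1)Y(t).
\end{aligned}\tag{1}
$$

Thus $X_{ij}(t+1)=\langle y_i(t),y_j(t)\rangle/\|y_i(t)\|_1$, and $Y^+=f(Y)$ is given by

$$
y_i^+=\frac{\sum_j\langle y_i,y_j\rangle\,y_j}{\sum_j|\langle y_i,y_j\rangle|}.\tag{2}
$$

**Definition 3 (Non-vanishing appraisals and balance time).** A trajectory satisfies the *non-vanishing condition* [1], [4] if $\liminf_{t\to\infty}\min_{i,j}|X_{ij}(t)|>0$. Its *balance time* $\tau(Y(0))$ is the first $t\ge1$ at which $G(X(t))$ is balanced, or $\infty$ if there is none. We write $\mathcal B=\{Y\in\mathcal S:\tau(Y)<\infty\}$.

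## III. THEORETICAL ANALYSIS

We begin with general facts. The bounds in i), the convergence in iii) and the equivalence in iv) are stated in [1]. Short proofs are included for completeness.

**Lemma 1 (Basic properties).**

i) The map $f$ is continuous and sends $\mathcal S$ into $\mathcal S$. Both $|Y(t+1)|_{\max}$ and $|X(t+1)|_{\max}$ are at most $|Y(t)|_{\max}$.

ii) Suppose that two trajectories, possibly with different numbers of issues, satisfy $YY^\top=cZZ^\top$ at time $0$ for some $c>0$. Then they do so at all times.

iii) Suppose that $\rho\in\{\pm1\}^n$ and $\rho_i\rho_j\langle y_i(T),y_j(T)\rangle>0$ for all $i,j$. Then this remains true after time $T$, and all $\rho_iy_i(t)$ converge to one nonzero vector in the convex hull of the $\rho_iy_i(T)$.

iv) The set $\mathcal B$ is open, and $Y(0)\in\mathcal B$ if and only if the non-vanishing condition holds.

*Proof.* For i), equation (2) has a positive denominator and gives $\langle y_i^+,y_i\rangle>0$. The two bounds follow from the triangle inequality.

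For ii), the Gram matrix $\Gamma=YY^\top$ obeys $\Gamma^+=N^{-1}\Gamma^3N^{-1}$ with $N=\operatorname{diag}(|\Gamma|\mathbf 1)$. This rule is homogeneous of degree one.

For iii), we may assume $\rho=\mathbf 1$, since $f$ commutes with sign changes of rows. The new rows are then convex combinations of the old ones. So the smallest inner product cannot decrease and the largest cannot increase. All later influence matrices are therefore stochastic, with entries at least some $\underline w>0$. The range of each column of $Y$ is multiplied by at most $1-n\underline w$ per step, which gives a common limit. Its squared norm is at least the smallest inner product at time $T$.

For iv), $G(X(T+1))$ is balanced exactly when the hypothesis of iii) holds with $\rho_i=\operatorname{sgn}\langle y_i(T),y_1(T)\rangle$. Hence $\mathcal B$ is open, and iii) gives the non-vanishing condition on $\mathcal B$.

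Conversely, assume the non-vanishing condition and $\tau=\infty$. By i), $|W_{ij}(t)|\ge\underline w>0$ for all large $t$. Since the network is not balanced, two rows $i,l$ of $W(t)$ agree in sign in one position and disagree in another. For $\|z\|_\infty\le1$ this gives
$$|(W(t)z)_i|+|(W(t)z)_l|\le2-2\underline w,$$
and so $\|W(t+1)W(t)z\|_\infty\le1-2\underline w^2$. Thus $Y(t)\to0$, and $X(t)\to0$ by i), a contradiction. ∎

We now describe the group. Fix $K\ge2$. An agent is specified by

- a *camp* $s\in\{\pm1\}$,
- a *level* $k\in\{0,\dots,K\}$,
- a *role*, either sender or receiver,
- a *label* $(x,p,q)\in\{1,\dots,16\}\times\{\pm1\}^2$.

There are $n=256(K+1)$ agents, and $s_i$ denotes the camp of agent $i$. A *cell* consists of the 64 agents with a given camp, level and role. A *class* consists of the two cells with a given level and role. We write $u_k$ for the class of senders of level $k$ and $v_k$ for the class of receivers.

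We use a standard pair of unbiased Hadamard matrices. Let $H_4$ be a Hadamard matrix of order four with first column $\mathbf 1$, and let $E=\operatorname{diag}(-1,1,1,1)$. Put
$$H=H_4\otimes H_4,\qquad H'=(H_4E)\otimes(H_4E).$$
Both have entries $\pm1$ and orthogonal columns. Since $H_4EH_4^\top=4I-2\,\mathbf 1\mathbf 1^\top$, every entry of $HH'^\top$ is $\pm4$.

For $s=\pm1$ and $1\le k\le K$, the following vectors in $\{0,\pm1\}^n$ link level $k-1$ of camp $-s$ to level $k$ of camp $s$. Unspecified entries are zero.

- The *mask* $A^{s,k,\ell}$, for $1\le\ell\le16$, equals $pH_{x\ell}$ on level $k-1$ of camp $-s$ and $qH'_{x\ell}$ on level $k$ of camp $s$.
- The *signal* $B^{s,k}$ equals $pq$ on the senders of level $k-1$ in camp $-s$ and on the receivers of level $k$ in camp $s$.

Finally, let $\sigma$ equal $1$ on $u_K$, $-1$ on $v_K$ and $0$ elsewhere, and let $\phi=(-1)^x$. On every cell, the 35 functions

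$$1,\qquad\phi,\qquad pq,\qquad pH_{x\ell},\qquad qH'_{x\ell}\qquad(1\le\ell\le16)\tag{3}$$

are pairwise orthogonal. Distinct masks and signals that are nonzero on a cell restrict to distinct functions in this list.

**Definition 4 (Layered state).** An opinion matrix is *layered* if its rows are $y_i=o_i\hat y_i$, where

$$
\hat y_i=(s_i,\ \xi+\sigma_i\zeta,\ r_i),\qquad
r_i=\Big(\big(\sqrt{a_k}\,A_i^{s,k,\ell}\big)_{s,k,\ell},\ \big(\sqrt{b_k}\,B_i^{s,k}\big)_{s,k},\ \phi_ie_i\Big).
$$

Here $\xi,\zeta\in\mathbb R^2$ and $a_k,b_k>0$. The number $o_i>0$ depends only on the class of $i$. The vector $e_i$ depends only on the cell of $i$, and $e_i\perp e_j$ when $s_i\ne s_j$.

The vectors $e_i$ serve only to make the initial opinions $\pm1$. For a layered state and classes $c,d$, define

$$
\begin{gathered}
\alpha=\|\xi\|^2,\quad\beta=\alpha-1,\quad\gamma=\langle\xi,\zeta\rangle,\quad\epsilon=\|\zeta\|^2,\quad\omega=\max_i\|r_i\|^2,\quad\theta_k=\frac{b_k}{2a_k},\\
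w_c=\frac{o_c}{\sum_do_d},\quad\pi_c=\frac{o_c^2}{\sum_do_d^2},\quad\mu=\pi_{u_K}-\pi_{v_K},\quad\nu=\pi_{u_K}+\pi_{v_K},\\
C_{cd}=\beta+(\sigma_c+\sigma_d)\gamma+\sigma_c\sigma_d\epsilon .
\end{gathered}
$$

Then, for $i\in c$ and $j\in d$,

$$\langle\hat y_i,\hat y_j\rangle=1+s_is_j+C_{cd}+\langle r_i,r_j\rangle.\tag{4}$$

To express averages over a cell, let $\chi,\chi'$ be independent uniform signs and put

$$
R_{cd}=\begin{cases}
4a_k\chi+b_k\chi'&\text{if }\{c,d\}=\{u_{k-1},v_k\},\\
4a_k\chi&\text{for the other pairs with levels }k-1\text{ and }k,\\
0&\text{if the levels do not differ by one.}
\end{cases}
$$

**Proposition 1 (Reduced dynamics).** Let $Y$ be layered, with $\omega<1$ and $|C_{cd}|\le1$ for all $c,d$. Then $f(Y)$ is layered, and the following hold.

i) $\xi^+=P\xi+Q\zeta$ and $\zeta^+=P'\xi+Q'\zeta$, where
$$P=\alpha+\mu\gamma,\quad Q=\mu\alpha+\nu\gamma,\quad P'=\gamma+\mu\epsilon,\quad Q'=\mu\gamma+\nu\epsilon.$$

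ii) $\omega^+\le\omega^3$ and
$$\theta_k^+=\theta_k^3\lambda_k^2,\qquad\lambda_k=\frac{2(\pi_{u_{k-1}}+\pi_{v_k})}{\pi_{u_{k-1}}+\pi_{v_{k-1}}+\pi_{u_k}+\pi_{v_k}}.\tag{5}$$

iii) $o_c^+=\bar o/h_c$, where $\bar o=\sum_dw_do_d$ and
$$h_c=1+\sum_dw_d\,\mathbb E\,(C_{cd}+R_{cd})_+.\tag{6}$$
In particular, $1\le h_c\le1+\Delta$ with $\Delta=|\beta|+2|\gamma|+\epsilon+\omega/2$.

*Proof.* Equation (2) reads $y_i^+=(\bar o/h_i)\,\Sigma\hat y_i$, where

$$\Sigma=\frac{\sum_jo_j^2\,\hat y_j\hat y_j^\top}{\sum_jo_j^2},\qquad h_i=\frac{\sum_jo_j|\langle\hat y_i,\hat y_j\rangle|}{\sum_jo_j}.$$

The functions (3) are orthogonal, and each class is split equally between the camps. Hence $\Sigma$ is block diagonal. Its blocks correspond to the first coordinate, the next two coordinates, each single mask or signal coordinate, and the coordinates of $e_i$.

The first block is $1$. The second is $\xi\xi^\top+\mu(\xi\zeta^\top+\zeta\xi^\top)+\nu\zeta\zeta^\top$, which gives i). The mask and signal blocks give

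$$a_k^+=\tfrac14a_k^3(\pi_{u_{k-1}}+\pi_{v_{k-1}}+\pi_{u_k}+\pi_{v_k})^2,\qquad b_k^+=\tfrac14b_k^3(\pi_{u_{k-1}}+\pi_{v_k})^2,$$

and (5) follows. The vector $e_i^+$ is a weighted average of the vectors $\langle e_i,e_j\rangle e_j$. It depends only on the cell of $i$ and lies in the span of the $e_j$ of the same camp. Likewise, $r_i^+$ is a weighted average of the $\langle r_i,r_j\rangle r_j$, so $\omega^+\le\omega^3$.

It remains to compute $h_i$. Fix $i\in c$ and a class $d$. On the cell of $d$ in the camp of $i$, expression (4) is positive. Its average is $2+C_{cd}$, because $r_j$ averages to zero on every cell.

For agents of opposite camps, $\langle r_i,r_j\rangle=0$ unless their levels differ by one. If the labels are $(x,p,q)$ at level $k-1$ and $(x',p',q')$ at level $k$, this inner product is

$$a_k\,pq'\,(HH'^\top)_{xx'}+b_k\,pq\,p'q',$$

where the second term is present only for the pair of classes $u_{k-1},v_k$. When either label is fixed and the other is uniform, the two terms have independent uniform signs. So $\langle r_i,r_j\rangle$ has the distribution of $R_{cd}$ on the cell of $d$ in the opposite camp.

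The average of $|\langle\hat y_i,\hat y_j\rangle|$ over $j\in d$ is therefore

$$\tfrac12\big(2+C_{cd}+\mathbb E|C_{cd}+R_{cd}|\big)=1+\mathbb E\,(C_{cd}+R_{cd})_+.$$

This proves (6) and shows that $h_i$ depends only on the class of $i$. The upper bound follows from $\mathbb E(R_{cd})_+=\frac12\mathbb E|R_{cd}|\le\omega/2$. ∎

**Definition 5 (The initial opinions).** Form a list containing every mask once, the two signals $B^{s,1}$ three times each, every other signal twice, and $\sigma$ once. Its length is $M=36K+3$. For $z$ in the list, let $z'$ equal $\phi$ on the agents of camp $+1$ outside the support of $z$, and zero elsewhere. Define $z''$ in the same way for camp $-1$. The matrix $Y_K$ has the following columns:

- the four vectors $z\pm z'\pm z''$ for each entry $z$ of the list;
- $12M$ copies of $\mathbf 1$ and $12M$ copies of $(s_i)_i$.

For $0<\delta\le1/2$ and $0\le\eta<1$, the matrix $Y_K(\delta,\eta)$ is formed in the same way after multiplying the signals $B^{s,1}$ by $\sqrt{2(1+\delta)/3}$ and the signals $B^{s,K}$ by $\sqrt{1-\eta}$.

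Thus $Y_K=Y_K(1/2,0)$ has entries $\pm1$ and $m=28M=1008K+84$ columns. Each group of four columns contributes $4(zz^\top+z'z'^\top+z''z''^\top)$ to the Gram matrix. Hence

$$Y_K(\delta,\eta)\,Y_K(\delta,\eta)^\top=12M\,ZZ^\top,\tag{7}$$

where $Z$ is the layered state with

$$
\begin{gathered}
o_c=1,\quad\xi=(1,0),\quad\zeta=(0,(3M)^{-1/2}),\quad a_k=\frac1{3M},\quad\phi_ie_i=(3M)^{-1/2}(z_i',z_i'')_z,\\
\theta_1=1+\delta,\qquad\theta_k=1\ \ (1<k<K),\qquad\theta_K=1-\eta.
\end{gathered}
$$

Each entry of the list contributes at most $1/(3M)$ to $\|r_i\|^2$, so $\omega\le1/3$. By Lemma 1 ii), the trajectories from $Y_K(\delta,\eta)$ and $Z$ have the same appraisal signs. In Propositions 2 and 3 we follow the trajectory from $Z$.

Call a layered state *quiet* if $\beta=\gamma=\mu=0$, $0<\epsilon\le10^{-2}$ and $\omega\le1/3$. The state $Z$ is quiet. Put

$$\kappa_k=\tfrac12(b_k-4a_k)_+,\qquad D_k=\log(o_{u_k}/o_{v_k}).$$

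Then $\kappa_k>0$ exactly when $\theta_k>2$, in which case we say that stage $k$ *fires*. Let $t_1$ be the least integer $t$ with $(1+\delta)^{3^t}>2$, and define

$$t_k=\psi(t_{k-1}),\qquad\psi(T)=3^T+T+2.\tag{8}$$

Since $t_1\ge1$, we have $t_2\ge6$, and by induction $t_K\ge2\uparrow\uparrow K$.

**Proposition 2 (The relay).** Let $T_K\le\infty$ be the first time at which stage $K$ fires.

i) At every time $t\le T_K$ the state is quiet, $\omega\le3^{-3^t}$, $\epsilon\le100^{-3^t}$, and $G(X(t+1))$ contains a triad with negative sign product.

ii) If $\eta=0$, then $t_K\le T_K<\infty$. At time $T_K+1$ the state is layered, with $\beta=\gamma=0$, $\epsilon>0$ and $\mu>0$.

iii) If $\eta\ge2^{-t_K}$, then $T_K=\infty$.

*Proof.* In a quiet state, Proposition 1 gives $\xi^+=\xi$ and $\zeta^+=\nu\epsilon\zeta$. So $\beta^+=\gamma^+=0$ and $0<\epsilon^+\le\epsilon^3$. Also, $C_{cd}=0$ unless both classes have level $K$, and

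$$\mathbb E(4a_k\chi)_+=2a_k,\qquad\mathbb E(4a_k\chi+b_k\chi')_+=2a_k+\kappa_k.$$

The two classes of level $K$ contribute $w_{u_K}\epsilon$ to $h_{u_K}$ and the equal amount $w_{v_K}\epsilon$ to $h_{v_K}$. Hence (6) yields

$$h_{v_k}-h_{u_k}=w_{u_{k-1}}\kappa_k-w_{v_{k+1}}\kappa_{k+1},\qquad D_k^+=\log\frac{h_{v_k}}{h_{u_k}}\tag{9}$$

for $0\le k\le K$, where terms containing $\kappa_0$ or $\kappa_{K+1}$ are omitted.

If $\kappa_K=0$, then $D_K^+=0$, so $\mu^+=0$ and the next state is quiet. If $\kappa_K>0$, then $\mu^+>0$. This proves the quietness and the bounds in i), and also the last assertion of ii) once $T_K$ is known to be finite.

For the triad, take an agent $i$ of level $0$. In the opposite camp, take two senders $j,j'$ of level $1$ whose labels differ only in $q$. By (4),
$$\langle\hat y_i,\hat y_j\rangle=-\langle\hat y_i,\hat y_{j'}\rangle=\pm4a_1,\qquad\langle\hat y_j,\hat y_{j'}\rangle>0.$$
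This completes i).

*The stages fire in order.* For $k<K$, let $T_k$ be the first time $t\le T_K$ at which stage $k$ fires, or $\infty$ if there is none. We claim that, for $1\le k\le K$ and all times $t\le\min\{T_k,T_K\}$,

$$D_j(t)=0\quad(j\ge k),\qquad\theta_j(t)\le1\quad(j>k).\tag{10}$$

This holds at $t=0$. Suppose it holds at some $t<\min\{T_k,T_K\}$. Then $\kappa_j(t)=0$ for $j\ge k$, and $\lambda_j(t)=1$ for $j>k$. Equations (9) and (5) give (10) at time $t+1$. It follows that $T_k<T_j$ whenever $k<j$ and $T_j$ is finite. In particular, $T_1\le\dots\le T_K$.

*The first stage.* For $t\le T_1$, equation (9) also gives $D_0(t)=0$. So $\lambda_1(t)=1$ and $\theta_1(t)=(1+\delta)^{3^t}$. Thus $T_1=t_1$.

*The later stages.* Let $k\ge2$ and suppose that $T=T_{k-1}$ is finite. Then $T<T_k$, and (10) gives $\lambda_k(t)=1$ for $t\le T$.

For $T<t\le T_k$ we have $\kappa_k(t-1)=0$. Using (9), $h_c\ge1$ and $b_{k-1}\le\omega$, we obtain

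$$0\le D_{k-1}(t)\le\kappa_{k-1}(t-1)\le\tfrac12\,3^{-3^T},\qquad D_{k-1}(T+1)>0.$$

At these times $D_k(t)=0$. The formula for $\lambda_k$ and the arithmetic–geometric mean inequality give

$$1\le\lambda_k\le\frac{2\pi_{u_{k-1}}}{\pi_{u_{k-1}}+\pi_{v_{k-1}}}\le e^{D_{k-1}},$$

with $\lambda_k(T+1)>1$. Iterating (5), we find for $t\le T_k$ that

$$3^{-t}\log\theta_k(t)=\log\theta_k(0)+\sum_{t'=T+1}^{t-1}3^{-t'-1}\cdot2\log\lambda_k(t').\tag{11}$$

The summands are nonnegative, and the one with $t'=T+1$ is positive. Their total is at most

$$3^{-3^T}\sum_{t'>T}3^{-t'-1}=\tfrac32\,3^{-\psi(T)}.\tag{12}$$

Suppose that $\theta_k(0)=1$. If $T_k$ were infinite, the positive summand would force $\theta_k(t)\to\infty$, a contradiction. Moreover, for $t\le T_k$ with $t<\psi(T)$, equations (11) and (12) give $\log\theta_k(t)\le1/2<\log2$. Therefore
$$\psi(T_{k-1})\le T_k<\infty.$$

By induction, $t_k\le T_k<\infty$ for all $k<K$, whatever the value of $\eta$. If $\eta=0$, the same holds for $k=K$, which proves ii).

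If $\eta\ge2^{-t_K}$, the right side of (11) for $k=K$ is at most $-\eta+\frac32\,3^{-t_K}<0$. So stage $K$ never fires, which proves iii). ∎

When the last stage fires, it breaks the symmetry that has kept the camps apart. The dynamics then feed back on this disturbance, and we must exclude that they cancel it. We do so by finding a region that the trajectory can leave only after becoming balanced.

**Proposition 3 (The camps merge).** Let $\eta=0$. There is a finite time $T^*>T_K$ at which the state is layered and
$$\langle\hat y_i,\hat y_j\rangle>1+s_is_j\quad\text{for all }i,j.\tag{13}$$
Moreover, $0.8\le o_c(t)\le1$ for all classes $c$ and all $t\le T^*$.

*Proof.* Let $\mathcal R$ be the set of layered states satisfying

$$\epsilon,\omega\le10^{-5},\qquad\gamma\ge0,\qquad\mu\ge-3\gamma,\qquad\beta\ge10^4\gamma^2,\qquad\max_co_c\le2\min_co_c.$$

By Propositions 1 and 2, and since $T_K\ge6$, the state at time $T_K+1$ lies in $\mathcal R$. A state in $\mathcal R$ with $\beta>10^{-3}$ satisfies (13). This follows from (4), because
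$$2\gamma+\epsilon+\omega\le0.02\sqrt\beta+2\cdot10^{-5}<\beta.$$

Now take a state in $\mathcal R$ with $\beta\le10^{-3}$. We show that its successor lies in $\mathcal R$ and that

$$\beta^+\ge2.9\,\beta+\tfrac12\mu^2\epsilon.\tag{14}$$

Here $\gamma\le3.2\cdot10^{-4}$, so Proposition 1 applies with $\Delta<1$. The conditions on $\omega$ and on the $o_c$ are therefore preserved.

*Estimates for $\epsilon^+$ and $\gamma^+$.* Put $g=\gamma+|\mu|\epsilon$. Since $|\mu|\le\nu\le1$,

$$|P-1|\le0.002,\quad|Q|\le1.002,\quad|Q|\epsilon\le1.001g,\quad|P'|,|Q'|\le\gamma+\epsilon\le0.001.$$

From $\mu\ge-3\gamma$ we also get $g\ge P'\ge g-6\gamma\epsilon\ge0.999g$. First, $\|\zeta^+\|\le2(\gamma+\epsilon)$, so

$$\epsilon^+\le0.004(\gamma+\epsilon)\le10^{-5}.\tag{15}$$

Next,
$$\gamma^+=PP'\alpha+(PQ'+QP')\gamma+QQ'\epsilon.$$
The first term lies between $0.99g$ and $1.01g$. The others total at most $0.004g$ in absolute value. Thus

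$$0.9g\le\gamma^+\le1.1g.\tag{16}$$

*Estimate for $\beta^+$.* We have $\alpha^+=P^2\alpha+2PQ\gamma+Q^2\epsilon$. The bound $\mu\ge-3\gamma$ gives $P^2\ge\alpha^2-6\alpha\gamma^2$ and $Q\ge-3\alpha\gamma$. Using also $(a+b)^2\ge a^2/2-b^2$, we obtain

$$P^2\alpha\ge\alpha^3-7\gamma^2,\qquad2PQ\gamma\ge-7\gamma^2,\qquad Q^2\epsilon\ge\tfrac12\mu^2\epsilon-\gamma^2.$$

Hence $\beta^+\ge3\beta-15\gamma^2+\frac12\mu^2\epsilon$, which implies (14). By (16),

$$10^4(\gamma^+)^2\le2.42\cdot10^4(\gamma^2+\mu^2\epsilon^2)\le2.42\,\beta+0.242\,\mu^2\epsilon\le\beta^+.$$

*Estimate for $\mu^+$.* Write $u=u_K$ and $v=v_K$. For a class $d$ below level $K$, we have $C_{ud}-C_{vd}=2\gamma$. Also, $R_{vd}$ equals $R_{ud}$ plus an independent centered term, which is either $0$ or $b_K\chi'$. The function $(\cdot)_+$ is convex and 1-Lipschitz. By Jensen's inequality, $d$ contributes at most $2\gamma w_d$ to $h_u-h_v$.

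The two classes of level $K$ contribute

$$w_u\big[(\beta+2\gamma+\epsilon)_+-(\beta-\epsilon)_+\big]+w_v\big[(\beta-\epsilon)_+-(\beta-2\gamma+\epsilon)_+\big],$$

which is at most $2\gamma(w_u+w_v)+2\epsilon|w_u-w_v|$. Since $o_u+o_v\ge\max_co_c$,

$$|\mu|=\frac{|o_u-o_v|(o_u+o_v)}{\sum_co_c^2}\ge|w_u-w_v|.$$

Altogether, $h_u-h_v\le2g$. If $h_u\le h_v$, then $\mu^+\ge0$. Otherwise,

$$-\mu^+=\nu^+\,\frac{h_u^2-h_v^2}{h_u^2+h_v^2}\le\frac{h_u-h_v}{h_v}\le2g\le3\gamma^+.$$

This shows that the successor lies in $\mathcal R$.

*Exit time.* At time $T_K+1$ we have $\beta=0$ and $\mu^2\epsilon>0$. By (14), $\beta$ becomes positive and then grows by a factor of at least $2.9$ per step until it exceeds $10^{-3}$. Let $T^*$ be the first time at which it does. The state is then in $\mathcal R$, so (13) holds.

*Size of the opinions.* Proposition 1 iii) gives $\max_co_c^+\le\max_co_c$ and $\min_co_c^+\ge e^{-\Delta}\min_co_c$. We sum $\Delta$ over $t<T^*$.

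The terms $\omega/2$ total at most $\frac12\sum_{t\ge0}3^{-3^t}<0.186$. The terms $\epsilon$ with $t\le T_K$ total less than $0.011$. For $T_K<t<T^*$, the geometric growth in (14) and the bound $\gamma\le\sqrt\beta/100$ give $\sum\beta<0.002$ and $\sum\gamma<0.001$. Then (15) gives $\sum\epsilon<0.001$ over the same times. Hence $\sum\Delta<0.21$, and $e^{-0.21}>0.8$. ∎

We can now return to the $\pm1$ matrix and state the main result.

**Theorem 1 (Tower lower bound for the balance time).** Let $K\ge2$, $n=256(K+1)$ and $m=1008K+84$. Let $t_K\ge2\uparrow\uparrow K$ be given by (8) with $t_1=1$. The trajectory of (1) from $Y(0)=Y_K\in\{\pm1\}^{n\times m}$ has the following properties.

i) For $0\le t\le t_K$, the network $G(X(t+1))$ contains a triad with negative sign product. Appraisals within each camp are positive, and appraisals between the camps satisfy
$$|X_{ij}(t+1)|\le3^{-3^t}.$$

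ii) The network becomes balanced in finite time, the opinions converge to consensus, and all appraisals converge to a common limit greater than $1/2$.

In particular, the non-vanishing condition holds and $2\uparrow\uparrow K<\tau(Y_K)<\infty$.

*Proof.* Take $\delta=1/2$ and $\eta=0$, so that $t_1=1$. By (7) and Lemma 1 ii), the Gram matrix of $Y(t)$ is always $12M=3m/7$ times that of the trajectory from $Z$.

For $t\le t_K\le T_K$, the triad is given by Proposition 2, and positivity within the camps follows from (4). Since $|Y(t)|_{\max}\le1$, we have $\|y_i\|_1\ge\|y_i\|_2^2$. For agents of opposite camps, (4) and Propositions 2 and 3 therefore give

$$|X_{ij}(t+1)|\le\frac{|\langle y_i,y_j\rangle|}{\|y_i\|_2^2}\le\frac{o_j(\epsilon+\omega)}{2o_i}\le\frac{100^{-3^t}+3^{-3^t}}{1.6}\le3^{-3^t}.$$

This proves i).

At time $T^*$ all inner products are positive by (13). So the network is balanced at time $T^*+1$. By Lemma 1 iii), all rows converge to a convex combination $y^*$ of the rows at time $T^*$. Let $\Lambda$ be the total weight of camp $+1$ in this combination. By (13) and $o_c\ge0.8$,

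$$\|y^*\|_2^2\ge\frac{3m}7\cdot0.64\cdot2\big(\Lambda^2+(1-\Lambda)^2\big)>\frac m4.$$

Every appraisal converges to $\|y^*\|_2^2/\|y^*\|_1\ge\|y^*\|_2/\sqrt m>1/2$. ∎

**Remark 1.** Reversing all initial opinions of one camp leaves $|X(t)|$ and the balance time unchanged. The same long period of indifference then ends in two hostile factions, with limiting appraisals below $-1/2$ between them.

The second theorem concerns criteria stated in terms of the initial opinions. A set is *semialgebraic* if it is a finite Boolean combination of sets defined by real polynomial inequalities. We use two standard facts [11]. Sets defined from semialgebraic sets by quantifying over real variables are semialgebraic (Tarski–Seidenberg). A semialgebraic function $F$ on a half-line $(a,\infty)$ satisfies $|F(x)|\le x^N$ for some $N$ and all large $x$ [11, Prop. 2.6.1].

**Theorem 2 (No polynomial criterion for non-vanishing appraisals).** Let $K,n,m$ be as in Theorem 1.

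i) The matrix $Y_K$ is an interior point of $\mathcal B$, but some $Y'\in\mathcal S\setminus\mathcal B$ satisfies
$$|Y'-Y_K|_{\max}\le\frac1{2\uparrow\uparrow(K+1)}.$$

ii) The set of $n\times m$ initial conditions that satisfy the non-vanishing condition is not semialgebraic.

*Proof.* By Propositions 2 and 3, for every $\delta\in(0,1/2]$,

$$Y_K(\delta,0)\in\mathcal B,\qquad Y_K(\delta,\eta)\notin\mathcal B\quad\text{for }2^{-t_K}\le\eta<1.\tag{17}$$

For i), recall that $\mathcal B$ is open, and take $Y'=Y_K(1/2,\eta)$ with $\eta=2^{-t_K}$. Its distance from $Y_K$ is $1-\sqrt{1-\eta}\le\eta$, and $t_K\ge2\uparrow\uparrow K$.

For ii), the set in question is $\mathcal B$, by Lemma 1 iv). Suppose it is semialgebraic. The entries of $Y_K(\delta,\eta)$ are semialgebraic in $(\delta,\eta)$, so

$$\eta^*(\delta)=\inf\{\eta\in[0,1):Y_K(\delta,\eta)\notin\mathcal B\}$$

is a semialgebraic function on $(0,1/2]$. It is positive, by (17) and the openness of $\mathcal B$. The definition of $t_1$ gives $3^{t_1}>(\log2)/\delta$, and $t_K\ge3^{t_1}$. Hence (17) yields

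$$\frac1{\eta^*(1/x)}\ge2^{x\log2}\qquad(x\ge2).$$

This contradicts the polynomial growth of semialgebraic functions. ∎

**Remark 2.** The map $f$ is semialgebraic. In these dimensions, Theorem 2 therefore also excludes any exact criterion that runs the model for a fixed number of steps and then tests finitely many polynomial inequalities. Sufficient conditions of this kind do exist, as Lemma 1 iii) shows.

## IV. NUMERICAL EXAMPLES AND VALIDATION

The numbers in this section come from Theorem 1 and the recursion (8). No simulation is involved.

### A. Numerical Examples

Starting from $Y_K$, the first ratio moves from $\theta_1(0)=3/2$ to $\theta_1(1)=27/8$, so stage 1 fires at time 1. The senders and receivers of level 1 acquire different weights at time 2. The ratio $\theta_2$ first exceeds $1$ at time 3, and it cannot exceed $2$ before time 6. Table II shows how the delays compound.

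**Table II. Lower bounds on the finite balance time of $Y_K$**

| $K$ | Agents | Issues | $\tau(Y_K)$ exceeds |
|---|---|---|---|
| 2 | 768 | 2100 | $6$ |
| 3 | 1024 | 3108 | $737$ |
| 4 | 1280 | 4116 | $10^{351}$ |
| 5 | 1536 | 5124 | $10^{10^{350}}$ |

We have not tried to minimize the numbers of agents and issues.

### B. Finite-Horizon Validation of the Non-Vanishing Appraisal Condition

The test in [1] accepts a trajectory if all $|X_{ij}(t)|$ are at least $0.001$ for $100\le t\le1000$. For $K\ge4$, every appraisal between the camps is at most $3^{-3^{99}}$ in absolute value throughout this window. The test thus rejects $Y_K$, although all its appraisals converge to a value above $1/2$. Moving the window does not repair this for large $K$, as long as its endpoint is bounded by a tower of fixed height in $n+m$.

There is no conflict with the statistical finding of [1], which concerns random real opinions of nine agents on four issues. The matrices $Y_K$ contain exact ties, and our results make no claim about typical balance times.

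## V. CONCLUSION

In the interplay model, non-vanishing appraisals guarantee social balance in finite time. We have shown that, even for yes/no initial opinions, this time can exceed a tower of twos whose height is linear in the numbers of agents and issues. In the dimensions of our examples, the non-vanishing condition also has no finite description by polynomial inequalities. We prove no matching upper bound. It remains open whether the largest finite balance time over $\{\pm1\}^{n\times m}$ is bounded by a computable function of $n$ and $m$, or equivalently whether eventual balance is decidable for such data.
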